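\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}

\title{Scalable Trace Computations for Hierarchical Matrices\\ using One Sparse Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood estimation for a Gaussian process calls for traces of products that contain the inverse covariance matrix. Chen and Anitescu showed that, for hierarchical off-diagonal low-rank matrices of order $n$, the traces $\tr(A^{-1}B)$ and $\tr(A^{-1}BC^{-1}D)$ can be evaluated exactly in $O(n\log^2 n)$ operations. Their proof develops an arithmetic for products of hierarchical matrices. We give a short proof in which no hierarchical matrices are multiplied or inverted. Two Schur complements turn the trace into the logarithmic derivative of a sparse determinant, and scalar Gaussian elimination evaluates it inside a window of $O(\log n)$ rows and columns. The proof asks only that $A$ and $C$ be nonsingular, and it lowers the extra storage from $O(n\log n)$ to $O(\log^2 n)$. The same computation supplies every term of the log-likelihood, the score equations, and the Fisher information matrix.
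\end{abstract}

\noindent\textbf{Key words.} Gaussian process, hierarchical matrices, trace, Fisher information, Gaussian elimination.

\smallskip
\noindent\textbf{AMS subject classifications.} 65F55, 65F40, 15A15, 62F10

\section{Introduction}\label{sec:intro}

Gaussian processes are a standard model for spatial data, and their covariance parameters are commonly fitted by maximum likelihood \cite{RW,Stein}. With $n$ observations, dense linear algebra makes each step of the fit cost $O(n^3)$ operations. One remedy is to replace the covariance matrix by a hierarchical off-diagonal low-rank (HODLR) matrix. Such a matrix can be built from $O(\log n)$ matrix-vector products \cite{LLY,Martinsson}, and the resulting likelihood costs $O(n\log^2n)$ operations \cite{AFGHO}. The score and the Fisher information are harder to obtain, because they contain traces of matrix products. Geoga, Anitescu, and Stein \cite{GAS} estimated these traces by random sampling.

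Chen and Anitescu \cite{CA} showed that the traces can be computed exactly. Their paper has no numbered theorems. The main result proved there \cite[Appendix B]{CA} is that, for HODLR matrices of fixed rank, $\tr(A^{-1}B)$ and $\tr(A^{-1}BC^{-1}D)$ take $O(n\log^2n)$ operations and $O(n\log n)$ extra storage. The proof factors $A$, inverts the factors by the Woodbury identity, and passes them through $B$ one level at a time. This writes $A^{-1}B$ as an HODLR matrix plus one correction for each level. For the second trace, two such expansions are multiplied, the product algorithm is run a third time, and five groups of terms are evaluated. The last group is a double sum over levels.

Several other works are close to this result. Parshakova, Hastie, and Boyd \cite{PHB} use a Woodbury recursion to show that the inverse of a positive definite multilevel low-rank matrix keeps its format. To reach the second trace from such an inverse, one must still multiply structured matrices. Keshavarzzadeh et al.\ \cite{KZKN} differentiate a hierarchical log-determinant to obtain the likelihood gradient. Cortinovis, Kressner, and Massei \cite{CKM} treat functions of a hierarchical matrix by recursive low-rank updates. Paltorp et al.\ \cite{PCCKA} give a recursion for the first trace when the matrices are sequentially semiseparable and $A$ is positive definite.

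In this work we prove the result of \cite{CA} by reducing it to a single determinant. Compared with the original argument, (a) one scalar elimination formula replaces the factorization, the product algorithms, and the term-by-term trace evaluation; (b) only $A$ and $C$ need be nonsingular, whereas the factorization also inverts their diagonal blocks; and (c) the extra storage is $O(\log^2n)$.

The contribution is the reduction, and the tools it uses are all known. Computing traces by differentiating a triangular factorization is established practice in statistics \cite{Smith,HAL}. Sparse embeddings of hierarchical matrices appear in \cite{CDGLP,Thesis,CM}, and related embeddings are used for determinants in \cite{GRP,PHB}. Our elimination is a frontal method with pivoting \cite{Irons,Hood}. Over a field, its operation count agrees with the bound of Fomin et al.\ \cite[Theorem 1.2]{FLPSW} for matrices of small pathwidth. We invoke none of these results, since the case we need follows from a dimension count.

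Section~\ref{sec:mle} lists the statistical quantities to be computed. Section~\ref{sec:hodlr} defines HODLR matrices and recalls how \cite{CA} constructs them. Section~\ref{sec:like} states the trace theorem and derives the cost of estimation, and Section~\ref{sec:disc} discusses its scope. The entire proof of the theorem is Appendix~\ref{app:proof}, which depends only on the definitions in Section~\ref{sec:def}.

\section{Covariance Models and Maximum Likelihood Estimation}\label{sec:mle}

Let $y\sim\mathcal N(0,K(\theta))$, where $K(\theta)\in\mathbb R^{n\times n}$ is continuously differentiable in $\theta\in\mathbb R^p$. Write $K_j=\partial K/\partial\theta_j$. The log-likelihood, the score, and the Fisher information are
\begin{align}
L&=-\tfrac n2\log(2\pi)-\tfrac12\log|\det K|-\tfrac12\,y^TK^{-1}y,\label{eq:L}\\
S_j&=-\tfrac12\tr(K^{-1}K_j)+\tfrac12\,y^TK^{-1}K_jK^{-1}y,\label{eq:S}\\
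\mathcal I_{ij}&=\tfrac12\tr(K^{-1}K_iK^{-1}K_j).\label{eq:I}
\end{align}
In the physics-based models of \cite{CA}, the entries of $K$ are not at hand. One can apply $K$ to a vector by running a physical model, and apply $K_j$ by differentiating that run. These matrix-vector products are counted separately from all other work.

\section{HODLR Approximations for Covariance Matrices}\label{sec:hodlr}

\subsection{HODLR Matrices}\label{sec:def}

Split $\{1,\dots,n\}$ into two intervals, split each of these in two, and continue for $\tau\ge1$ levels. The intervals are the nodes of a binary tree with $2^\tau$ leaves. Write $A(\alpha,\beta)$ for the block of $A$ with rows in $\alpha$ and columns in $\beta$. An \emph{HODLR matrix of rank $k$} on this tree is a matrix $A\in\mathbb R^{n\times n}$ given by
\begin{itemize}
\item the dense block $A(\alpha,\alpha)$ for each leaf $\alpha$, and
\item factors $W,X$ with $k$ columns such that $A(\alpha,\beta)=WX^T$, for each ordered pair of siblings $(\alpha,\beta)$.
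\end{itemize}
Symmetry is not required, and smaller ranks are padded with zero columns. As in the operation counts of \cite{CA}, the leaves have size $\Theta(k)$. Thus $k2^\tau=O(n)$, $\tau=O(\log n)$, and the largest leaf has size $n_0=O(k)$.

We count exact arithmetic operations and comparisons, and one unit of storage holds a number or an index. Each level of $A$ holds $O(nk)$ numbers, so storing $A$ or applying it to a vector costs $O(nk\tau)$.

\subsection{Construction From Matrix-vector Products}\label{sec:build}

This subsection and the next restate the construction in \cite[Section 3]{CA}, which builds on \cite{LLY,Martinsson}. They are needed only for Corollary~\ref{cor:mle}.

Start from $E=0$. For $\ell=1,\dots,\tau$, let $(\alpha,\beta)$ range over the pairs of left and right siblings at depth $\ell$, and do the following.
\begin{enumerate}
\item Form $Y=(K-E)R_\ell$. Here $R_\ell\in\mathbb R^{n\times k}$ is zero on the rows $\alpha$ and Gaussian on the rows $\beta$. It is drawn once and used for all $\theta$.
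\item Let $Q\in\mathbb R^{n\times k}$ be zero on the rows $\beta$, and obtain each $Q(\alpha,:)$ from $Y(\alpha,:)$ by Gram--Schmidt orthonormalization. Form $Z=(K-E)Q$.
\item Set $E(\alpha,\beta)=Q(\alpha,:)Z(\beta,:)^T$ and $E(\beta,\alpha)=E(\alpha,\beta)^T$, in factored form.
\end{enumerate}
Finally, apply $K-E$ to the $n\times n_0$ matrix made by stacking one identity matrix per leaf, each padded with zero columns. For a leaf $\alpha$, the rows $\alpha$ and first $|\alpha|$ columns of the result serve as its diagonal block. These blocks and $E$ form the approximation $\tilde K$. As in \cite{CA}, we assume that every $Y(\alpha,:)$ has full column rank.

\emph{Asymptotic complexity.} Each of $K$ and $E$ is applied to $2k\tau+n_0=O(k\tau)$ vectors. A product with $E$ costs $O(nk\tau)$, and orthonormalization costs $O(nk^2)$ per level. Apart from the products with $K$, the total is $O(nk^2\tau^2)$ operations and $O(nk\tau)$ storage.

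\subsection{Differentiating the Approximation}\label{sec:diff}

Run the same procedure with each number accompanied by its derivative in $\theta_j$, denoted by a prime. This is forward-mode differentiation \cite{GW}. By the rank assumption, we divide only by nonzero numbers and take square roots only of positive ones. Each operation is therefore differentiable and is replaced by $O(1)$ operations. A product $Kx$ has derivative $K_jx+Kx'$. An off-diagonal block $WX^T$ has derivative $[\,W'\ \ W\,][\,X\ \ X'\,]^T$. Hence we obtain $\tilde K_j=\partial\tilde K/\partial\theta_j$ as an HODLR matrix of rank $2k$. The cost is $O(k\tau)$ products with $K$ or $K_j$, together with $O(nk^2\tau^2)$ operations and $O(nk\tau)$ storage.

\section{Hierarchical Likelihood, Score Equations, and Information Matrix}\label{sec:like}

\subsection{Trace Computation}

The following is the result of \cite[Appendix B]{CA}, with weaker hypotheses and a smaller storage bound. It is proved in Appendix~\ref{app:proof}.

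\begin{theorem}\label{thm:main}
Let $A,B,C,D$ be HODLR matrices of rank $k$ on the same tree, with $A$ and $C$ nonsingular. Then
\[
\tr(A^{-1}BC^{-1}D),\qquad \tr(A^{-1}B),\qquad |\det A|
\]
can be computed exactly with $O(nk^2\tau^2)$ operations and $O(k^2\tau^2)$ storage in addition to the input. For fixed $k$, these bounds are $O(n\log^2n)$ and $O(\log^2n)$.
\end{theorem}

\subsection{Approximated Likelihood, Score Equations, and Fisher Information}

Define $\tilde L$, $\tilde S_j$, and $\tilde{\mathcal I}_{ij}$ by substituting $\tilde K$ and its derivatives into \eqref{eq:L}--\eqref{eq:I}. The overall cost bounds of \cite{CA} now follow without a separate linear solver.

\begin{corollary}\label{cor:mle}
Fix $k$. Suppose that the rank assumption of Section~\ref{sec:build} holds and that $\tilde K$ is nonsingular. Then $\tilde L$ and $\tilde S_1,\dots,\tilde S_p$ can be computed exactly with $O(p\log n)$ matrix-vector products with $K$ or its derivatives, $O(pn\log^2n)$ other operations, and $O(pn\log n)$ storage. The matrix $\tilde{\mathcal I}$ takes a further $O(p^2n\log^2n)$ operations.
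\end{corollary}

\begin{proof}
Section~\ref{sec:hodlr} produces $\tilde K,\tilde K_1,\dots,\tilde K_p$ within these bounds. The matrix $yy^T$ is HODLR of rank one, and
\[
y^T\tilde K^{-1}y=\tr(\tilde K^{-1}yy^T),\qquad
y^T\tilde K^{-1}\tilde K_j\tilde K^{-1}y=\tr(\tilde K^{-1}\tilde K_j\tilde K^{-1}yy^T).
\]
So each of $\tilde L$, $\tilde S_j$, and $\tilde{\mathcal I}_{ij}$ needs at most two applications of Theorem~\ref{thm:main} with rank $2k$.
\end{proof}

\section{Discussion}\label{sec:disc}

The traces needed for Gaussian likelihood inference can be found without representing the matrix products inside them. Our method accordingly does not return the expansion of $A^{-1}B$ that \cite{CA} builds on the way to its trace. It does apply to nonsingular matrices for which the hierarchical factorization fails to exist, such as $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ with leaves of size one.

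Like the result it reproves, Theorem~\ref{thm:main} concerns exact arithmetic. We make no claim about rounding errors or about the distance from $\tilde K$ to $K$, and we report no experiments. The proof allows any nonzero pivot in a certain window. It would be useful to know how the algorithm behaves in floating point when the largest one is chosen.

\appendix

\section{One Quasilinear Trace Operation for HODLR Matrices}\label{app:proof}

We prove Theorem~\ref{thm:main}. It suffices to compute $T=\tr(A^{-1}BC^{-1}D)$ and $|\det A\det C|$, since the choice $C=D=I$ then gives the other two quantities.

\subsection{From the Trace to a Sparse Determinant}

\paragraph{Step 1.} Let
\[
H(t)=\begin{bmatrix}A&B\\-tD&C\end{bmatrix}.
\]
Taking the Schur complement of $A$ gives
\begin{equation}\label{eq:H}
\det H(t)=\det A\,\det C\,\det(I+tC^{-1}DA^{-1}B)=\det A\,\det C\,\bigl(1+tT+O(t^2)\bigr).
\end{equation}

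\paragraph{Step 2.} Write $H=\bar H+UV^T$, where $\bar H$ contains the leaf blocks of $A$, $B$, $C$, and $-tD$. The columns of $U$ and $V$ are those of the given off-diagonal factors, extended by zeros to length $2n$, with the multiplier $-t$ placed in $U$. Each internal node has two off-diagonal blocks in each of the four matrices, so it contributes $8k$ columns. Let
\begin{equation}\label{eq:M}
M(t)=\begin{bmatrix}\bar H&U\\-V^T&I\end{bmatrix}.
\end{equation}
Taking the Schur complement of $I$ gives $\det M(t)=\det H(t)$. In particular, $M(0)$ is nonsingular. The order of $M$ is $N=2n+8k(2^\tau-1)=O(n)$.

For $1\le i\le n$, attach the indices $i$ and $n+i$ of $M$ to the leaf containing $i$. Attach every other index to the internal node that contributed it. Call two indices \emph{linked} if their nodes lie on a common root-to-leaf path. The factors at a node are supported on the leaves below it, so the entry $m_{ij}(t)$ of $M$ vanishes identically unless $i$ and $j$ are linked. A root-to-leaf path carries at most
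\[
w=8k\tau+2n_0=O(k\tau)
\]
indices.

\subsection{Computation of the Determinant}

\paragraph{Step 3.} Renumber the rows and columns of $M$ together in postorder: first the left subtree, then the right subtree, then the node itself. This preserves the determinant. Let $F_s$ be the set of indices linked to at least one of $1,\dots,s$. These sets increase with $s$, and the first $s$ rows and the first $s$ columns of $M$ are supported in $F_s$. Moreover,
\begin{equation}\label{eq:front}
F_s\text{ has at most $w$ elements greater than }s.
\end{equation}
Indeed, suppose $i\le s<j$ with $i$ and $j$ linked. Descendants are numbered first, so $i$ lies in the subtree rooted at the node of $j$. That subtree is numbered consecutively, so it also contains $s$. Thus $j$ is attached to the path from the root to the node of $s$, which proves \eqref{eq:front}.

\paragraph{Step 4.} For $q=1,\dots,N$, put $s=\min(q+w,N)$. Choose a remaining row $a\le s$ and a remaining column $b\le s$ whose current entry satisfies $m_{ab}(0)\ne0$. Record the pivot $d_q=m_{ab}$, update
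\begin{equation}\label{eq:elim}
m_{ij}\leftarrow m_{ij}-\frac{m_{ib}\,m_{aj}}{m_{ab}}\qquad(i\ne a,\ j\ne b),
\end{equation}
and delete row $a$ and column $b$. The other rows and columns keep their numbers. Up to sign, this divides the determinant by $d_q$, so the remaining matrix is still nonsingular at $t=0$.

We claim that \emph{a pivot always exists, and that \eqref{eq:elim} changes only entries in $F_s\times F_s$.} Assume this for the earlier stages. Since $s$ never decreases, nothing outside the current $F_s\times F_s$ has changed. Hence the remaining rows and columns numbered at most $s$ are still supported in $F_s$. This proves the second assertion for any permitted pivot.

If $s=N$, any entry that is nonzero at $t=0$ is a permitted pivot. Otherwise $s=q+w$, and exactly $w+1$ of the first $s$ rows remain. At $t=0$ they are linearly independent, so they cannot all be supported in the at most $w$ columns counted by \eqref{eq:front}. One of them therefore has a nonzero entry in a column $b\le s$. This proves the claim.

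At the end, $\det M(t)=\pm\, d_1(t)\cdots d_N(t)$, where each $d_q$ is a rational function that is finite and nonzero at $t=0$. Comparing values and logarithmic derivatives at $0$ with \eqref{eq:H}, we obtain
\begin{equation}\label{eq:answer}
|\det A\det C|=\prod_{q=1}^N|d_q(0)|,\qquad
\tr(A^{-1}BC^{-1}D)=\sum_{q=1}^N\frac{d_q'(0)}{d_q(0)}.
\end{equation}

\paragraph{Asymptotic complexity.} For each entry we keep only the pair $(m_{ij}(0),m_{ij}'(0))$. By the product and quotient rules, \eqref{eq:elim} updates a pair in $O(1)$ operations. We store only the remaining rows and columns of $F_s\times F_s$. By \eqref{eq:front}, they form a square array of order at most $(s-q+1)+w\le 2w+1$. Finding a pivot and updating this array thus cost $O(w^2)$ per stage, and \eqref{eq:answer} is accumulated along the way.

The matrix $M$ is never assembled. By Step 3, a postorder traversal finds the indices entering $F_s$ on its current path to the root. Each index enters once and adds $O(w)$ entries to the array. These entries have not yet changed, so they are read from the input through \eqref{eq:M}.

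Altogether, the computation takes $O(Nw^2)=O(nk^2\tau^2)$ operations and $O(w^2)=O(k^2\tau^2)$ extra storage. This proves Theorem~\ref{thm:main}.\qed

\end{document}
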